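\documentclass[12pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\def\RR{{\bf R}}
\def\ZZ{{\bf Z}}
\def\PP{{\bf P}}
\def\EE{{\bf E}}
\def\one{{\bf 1}}

\begin{document}
\begin{center}
{\Large \bf Essential uniqueness of the stable job allocation\\
in random markets with general increasing functions}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
We ask how far stability determines who works where in a many-to-one job market with bounded salaries and general increasing valuations. The $m$ firms and their quotas are arbitrary, and the workers are drawn independently from an arbitrary population. Each valuation is a bounded systematic part plus an independent Gumbel, logistic or exponential shock. If the number of workers is Poisson with mean $\lambda$, the expected number of workers with more than one stable employer is $O(\sqrt\lambda\,\ln\lambda\,\ln(m\lambda))$. If instead the workers outnumber the posts by $k$, their expected fraction is $O(k^{-1/2}\ln^{3/2}k)$. The constants depend only on the bound on the systematic parts, and both results hold for integer and for real salaries. For statistically identical workers with integer salaries and no ties, we also find the range of valuations at which the Poisson result breaks down in the worst case. It is $\sqrt\lambda$ times the scale of the shocks, up to logarithmic factors.
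\end{abstract}

\begin{center}
\textbf{Keywords:} stable matching, many-to-one matching, increasing valuations, bounded salaries, random markets
\end{center}

\section{Introduction}
Two-sided matching has two basic models. In the marriage model of Gale and Shapley \cite{GS} no money changes hands, and in the assignment game of Shapley and Shubik \cite{SS} money is transferred freely. A series of papers, among them Eriksson and Karlander \cite{EK} and Farooq \cite{Far}, looks for common generalizations. Ali and Ali \cite{AA} consider firms with quotas, bounded integer salaries and arbitrary increasing valuations, and give a salary adjustment algorithm for finding a pairwise stable outcome. They name continuous money as a direction for further work.

Once a stable outcome is known to exist, one wants to know whether it is a prediction. Here the two basic models disagree. A generic assignment game has one stable matching. In a uniformly random marriage market with equal sides, a typical member has a number of stable partners that tends to infinity \cite{KMP}. Yet Roth and Peranson \cite{RP} found that almost every applicant in the American residency market has a single stable employer.

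Several explanations are known when salaries are fixed. Immorlica and Mahdian \cite{IM} and Kojima and Pathak \cite{KP} assume short preference lists. Ashlagi, Kanoria and Leshno \cite{AKL} allow complete lists and prove that one extra member on either side is enough. Their theorem is for uniform and independent preferences, and they examine correlated preferences by simulation. For correlated preferences, Lee \cite{Lee} shows that stable utilities nearly coincide, and Menzel \cite{Men} that the distribution of matched characteristics has a unique limit. These conclusions leave the identity of the partner open. Azevedo and Leshno \cite{AL} treat finitely many firms and a continuum of workers. With freely transferable money, the spread of stable prices is studied in \cite{HR,KSS}. On the negative side, many members can have several stable partners when preferences are localized \cite{RY}, or when colleges offer a limited number of funded places \cite{BHRSS}.

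In this paper we prove essential uniqueness of the job allocation in the model of \cite{AA} with random valuations. There is no restriction on the length of lists, the quotas, the number of salary levels or the shape of the increasing valuations. We use two random models. In Model A a cohort of statistically identical workers enters an arbitrary market, and only the workers' valuations need carry a shock. In Model B the workers have arbitrary types that enter the valuations in a bounded way, and both sides have shocks. In both, the shocks are independent with a density that decays at most exponentially, and there are no ties. The results are as follows.
\begin{itemize}
\item Let $\pi_n$ be the probability that a member of a cohort of size $n$ has several stable employers. The sum of $\pi_n$ over any $N$ consecutive sizes is $O(B\ln N)$, where $B$ is the range of the workers' valuations in units of the shock. In Model B the constant depends on the bound on the systematic parts (Theorem \ref{thm:sum}). Thus few sizes are exceptional, and the natural fluctuation of a Poisson cohort makes the allocation essentially unique when $B$ is small compared with $\sqrt\lambda/\ln\lambda$ (Theorem \ref{thm:poisson}).
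\item In Model B with Gumbel, logistic or exponential shocks, any surplus of workers that tends to infinity gives $\pi_n\to0$, with no averaging over sizes (Theorem \ref{thm:surplus}).
\item In Model A the dependence on $B$ is best possible up to logarithmic factors, even for linear valuations (Theorem \ref{thm:lower}).
\item When all workers follow Model B, the upper bounds also hold for real salaries and continuous valuations (Theorem \ref{thm:real}).
\end{itemize}
To our knowledge the first two statements are new even when salaries are fixed. For uniform preferences the theorem of \cite{AKL} is sharper, since it needs a surplus of only one.

The proof does not follow rejection chains through the market. If a worker has two stable employers, then her arrival must lift the hiring threshold of one firm past her own value to that firm, and must do so even when her contracts with that firm are deleted. This makes the event easy to estimate. Thresholds only rise as workers arrive, so the estimates for successive arrivals telescope. Uniqueness for almost all values of a parameter is familiar from \cite{AL}, and the use of one independent perturbation to exclude a near tie is familiar from smoothed analysis \cite{BV}.

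Sections 2 and 3 describe the market and pairwise stability. Section 4 introduces the random valuations. Section 5 studies the entry of one worker, and Section 6 contains the main results.

\section{The Mathematical Model}
Let $W$ be a finite set of workers and $F$ a set of $m$ firms. Firm $j$ has $\mu(j)\ge1$ posts, and a worker can fill at most one post. The salary of a pair $(i,j)$ is an integer $z$ with $a_{ij}\le z\le b_{ij}$, where $a_{ij}\le b_{ij}$ are integers. At this salary the worker has valuation $f_{ij}(z)$ and the firm has valuation $f_{ji}(-z)$. The functions $f_{ij}$ and $f_{ji}$ are strictly increasing.

A \emph{contract} is a triple $c=(i,j,z)$ with a feasible salary such that
\[
u(c):=f_{ij}(z)\ge0\qquad\mbox{and}\qquad v(c):=f_{ji}(-z)\ge0 .
\]
The market is \emph{strict} if these numbers are always positive and no member gives the same value to two different contracts. Until Theorem \ref{thm:real} all markets are strict.

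We also use the word market for what remains after some contracts or workers are deleted. We write $M-i$ for the market $M$ without worker $i$, and $M-ij$ for $M$ without the contracts between $i$ and $j$.

\section{Outcome and Pairwise Stability}
An \emph{outcome} $X$ is a set of contracts in which each worker appears at most once and each firm $j$ at most $\mu(j)$ times. Let $S_j(X)$ be the set of workers hired by $j$. The family of these sets is the \emph{job allocation} of $X$. Firm $j$ is \emph{full} if $|S_j(X)|=\mu(j)$.

Let $q_i(X)$ be the value $u(c)$ of the contract of worker $i$, or $0$ if she is unemployed. The \emph{threshold} $r_j(X)$ is the least value $v(c)$ of a contract of $j$ in $X$ if $j$ is full, and is $0$ otherwise. A contract $c=(i,j,z)$ \emph{blocks} $X$ if
\[
i\notin S_j(X),\qquad u(c)>q_i(X),\qquad v(c)>r_j(X).
\]
An outcome is \emph{stable} if no contract blocks it. In \cite{AA} the no-blocking condition is also displayed for matched pairs. This can only remove outcomes, so our upper bounds hold under either reading. For unit quotas the two readings agree.

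Firm $j$ is a \emph{stable employer} of $i$ if $i\in S_j(X)$ for some stable $X$. A worker with two or more stable employers is called \emph{ambiguous}. Finally, put
\[
Q_i(M)=\max_X q_i(X),\qquad R_j(M)=\max_X r_j(X),
\]
where $X$ runs over the stable outcomes of $M$.

\section{Random Valuations}
A real random variable $\varepsilon$ is an \emph{$L$-regular shock}, where $L>0$, if it has a density $\rho$ with $\rho(x+\delta)\ge e^{-L\delta}\rho(x)$ for all $x\in\RR$ and $\delta\ge0$. For every interval $I$ we then have
\begin{equation}\label{shift}
\PP(\varepsilon\in I)\le e^{L\delta}\,\PP(\varepsilon\in I+\delta)\qquad(\delta\ge0).
\end{equation}
Write $T(x)=\PP(\varepsilon>x)$. A shock is \emph{standard} if it is $1$-regular and $e^{-x}/2\le T(x)\le e^{-x}$ for $x\ge0$. The standard Gumbel, logistic and exponential laws have this property.

Fix the firms, their quotas and a finite set $W_0$ of workers with arbitrary valuations. The set $W_0$ may be empty. A \emph{cohort} of further workers $1,2,\dots$ is drawn independently from a common law, in one of two ways.

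\begin{description}
\item[Model A.] The data of a cohort worker $i$ are independent across firms, and
\[
f_{ij}(z)=\varphi_{ij}(z)+\varepsilon_{ij}.
\]
Here $\varepsilon_{ij}$ is an $L$-regular shock independent of $(a_{ij},b_{ij},\varphi_{ij},f_{ji})$. The joint law of this quadruple is arbitrary and may depend on $j$. We put $\Lambda=e$.

\item[Model B.] Worker $i$ has a type $\tau_i$, drawn from an arbitrary probability space. The salary bounds of $(i,j)$ are functions of $\tau_i$ and $j$, and
\[
f_{ij}(z)=\varphi_j(\tau_i,z)+\varepsilon_{ij},\qquad
f_{ji}(-z)=\psi_j(\tau_i,-z)+\eta_{ij}.
\]
The measurable functions $\varphi_j,\psi_j$ are strictly increasing in the second argument and are at most $D$ in absolute value at feasible salaries. The variables $\varepsilon_{ij},\eta_{ij}$ are independent copies of one $L$-regular shock, and are independent of the types. We put $\Lambda=e^{1+4LD}$.
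\end{description}
In Model A we say that all cohort workers have the same type. So in both models the data of a worker are independent across firms once her type is given. In Model B the types can create common rankings, locations and any other bounded correlation among preferences.

Let $M_n$ be the market with workers $W_0\cup\{1,\dots,n\}$. We assume that every $M_n$ is almost surely strict. This is automatic in Model B with $W_0=\emptyset$. Let $\Phi_n$ be the number of ambiguous cohort workers in $M_n$, and let
\[
\pi_n=\PP(\mbox{worker $n$ is ambiguous in }M_n)=\EE\Phi_n/n .
\]
For $B\in[0,\infty]$, let $\beta(B)$ be the probability that a given cohort worker has a contract with $u(c)>B$.

\section{Entry of a Worker in This Model}
This section is deterministic. Stable outcomes exist by deferred acceptance \cite{GS,KC}:
\begin{description}
\item STEP[1]: An unemployed worker who has an untried contract offers her best untried contract.
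\item STEP[2]: The firm holds the offer. If it now holds more contracts than it has posts, it releases the worst one. Return to STEP[1] while an offer is possible.
\end{description}
The process is finite and thresholds never fall. A contract that a worker prefers to her final position has been released, so its value to the firm is below the final threshold. Hence the final outcome is stable.

Lemmas \ref{lem:count}--\ref{lem:entry} are forms of known facts: the decomposition lemma, the rural hospitals theorem, strategy-proofness and the effect of entry; see \cite{RS,KC,HM}. The formula in Lemma \ref{lem:entry}(i) was given for continuous one-to-one markets by Alaei, Jain and Malekian \cite{AJM}. We prove the forms that we need.

\begin{lemma}\label{lem:count}
Let $X,Y$ be outcomes such that no contract of $Y$ blocks $X$. Let $W'$ be a set of workers containing all those employed in $Y$. Put
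\[
A=\{i\in W'\mid q_i(X)>q_i(Y)\},\qquad d_h=|S_h(Y)\cap A|-|S_h(X)\cap A|\quad(h\in F).
\]
Then $\sum_h d_h\le0$, with equality only if every member of $A$ is employed in $Y$. Moreover:
\begin{description}
\item[(a)] If $h$ is not full in $X$, then $|S_h(Y)|\le|S_h(X)|+d_h$.
\item[(b)] If $X$ has a contract $c$ between $h$ and a worker outside $S_h(Y)$ with $v(c)\le r_h(Y)$, then $d_h\ge|S_h(X)\setminus(S_h(Y)\cup A)|$.
\item[(c)] If no contract of $X$ between $h$ and a worker of $W'$ blocks $Y$, then $d_h\ge0$.
\end{description}
\end{lemma}

\begin{proof}
Every member of $A$ is employed in $X$, which gives the first assertion.

Let $c'\in Y$ be a contract between $h$ and a worker $i\notin S_h(X)$, and suppose that $v(c')>r_h(X)$. As $c'$ does not block $X$, we have $u(c')\le q_i(X)$. Strictness excludes equality, so $i\in A$. We use this observation twice.

In (a) we have $r_h(X)=0$. Hence $S_h(Y)\setminus A\subseteq S_h(X)\setminus A$, and (a) follows.

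In (b), firm $h$ is full in $Y$, and each of its contracts $c'\in Y$ has $v(c')>v(c)\ge r_h(X)$. Hence $S_h(Y)\setminus S_h(X)\subseteq A$. This set is at least as large as $S_h(X)\setminus S_h(Y)$, and (b) follows.

In (c) there is nothing to prove if $S_h(X)\cap A\subseteq S_h(Y)$. Otherwise take the contract $c\in X$ of a worker in $(S_h(X)\cap A)\setminus S_h(Y)$. It does not block $Y$, so $v(c)\le r_h(Y)$ and (b) applies.
\end{proof}

\begin{lemma}\label{lem:rural}
The same workers are employed in all stable outcomes of a market.
\end{lemma}

\begin{proof}
Apply Lemma \ref{lem:count} to stable $X,Y$ with $W'=W$. By (c) all $d_h$ vanish, so every member of $A$ is employed in $Y$. A worker employed in $X$ and not in $Y$ would belong to $A$, a contradiction.
\end{proof}

\begin{lemma}\label{lem:mono}
\begin{description}
\item[(i)] If $M'$ arises from $M$ by deleting contracts of worker $i$, then $Q_i(M')\le Q_i(M)$.
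\item[(ii)] If $M'$ arises from $M$ by deleting contracts of firm $j$, or by deleting a worker, then $R_j(M')\le R_j(M)$.
\end{description}
\end{lemma}

\begin{proof}
(i) We may assume that $Q_i(M')=u(c)>0$, where $c$ lies in a stable outcome $Y$ of $M'$. Form $M^1$ from $M$ by deleting all contracts of $i$ except $c$. Form $M^2$ from $M$ by deleting the contracts that $i$ likes less than $c$. Then $Y$ is stable in $M^1$. Let $X$ be stable in $M^2$. If $i$ were unemployed in $X$, then $X$ would be stable in $M^1$, contrary to Lemma \ref{lem:rural}. So $q_i(X)\ge u(c)$, and therefore $X$ is stable in $M$.

(ii) We may assume that $R_j(M')=r_j(Y)>0$, with $Y$ stable in $M'$. Delete from $M$ the contracts of $j$ with $v(c)<r_j(Y)$, and let $X$ be stable in what remains. No contract of $Y$ was deleted, so Lemma \ref{lem:count} applies, with $W'$ the set of workers of $M'$. By (c), $d_h\ge0$ for $h\ne j$, and hence $d_j\le0$. Since $j$ is full in $Y$, (a) shows that $j$ is full in $X$. Thus $r_j(X)\ge r_j(Y)$, and $X$ is stable in $M$.
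\end{proof}

\begin{lemma}\label{lem:entry}
Let $i$ be a worker of $M$, and put $t_j=R_j(M-i)$ for $j\in F$.
\begin{description}
\item[(i)] Every contract $c=(i,j,z)$ in a stable outcome of $M$ has $v(c)>t_j$. Moreover, with $\max\emptyset=0$,
\[
Q_i(M)=\max\{u(c)\mid c=(i,j,z)\mbox{ is a contract and }v(c)>t_j\}.
\]
\item[(ii)] If $i$ is unemployed in $M$, then $R_j(M)=t_j$ for all $j$.
\item[(iii)] Every worker unemployed in $M-i$ is unemployed in $M$, and $M$ has at most one more unemployed worker than $M-i$.
\end{description}
\end{lemma}

\begin{proof}
Let $X$ be stable in $M$ and $Y$ stable in $M-i$. Apply Lemma \ref{lem:count} with $W'=W\setminus\{i\}$. By (c) all $d_h$ vanish, and every member of $A$ is employed in $Y$.

(i) Suppose that $c=(i,j,z)\in X$ and $v(c)\le t_j$. Choose $Y$ with $r_j(Y)=t_j$. Then (b) gives $d_j\ge1$, because $i\notin S_j(Y)\cup A$. This contradiction proves the first claim and the inequality $\le$ in the formula.

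Conversely, let $c=(i,j,z)$ have $v(c)>t_j$, and delete all other contracts of $i$. A stable outcome that left $i$ unemployed would be stable in $M-i$, and so would be blocked by $c$. Hence $i$ obtains $c$ in the reduced market. Lemma \ref{lem:mono}(i) gives $Q_i(M)\ge u(c)$.

(ii) Every stable outcome of $M$ is now stable in $M-i$, so $R_j(M)\le t_j$. The reverse inequality is Lemma \ref{lem:mono}(ii).

(iii) A worker unemployed in $Y$ is not in $A$, so she is unemployed in $X$. By (a), each firm hires at least as many workers in $X$ as in $Y$. Since $M$ has one more worker, the claim follows.
\end{proof}

For a fixed worker $i$ and $s\ge0$, let
\[
V_j(s)=\max\{v(c)\mid c=(i,j,z)\mbox{ is a contract and }u(c)>s\},
\]
again with $\max\emptyset=0$. This is the most that firm $j$ can obtain from $i$ while giving her more than $s$. The next lemma is the basis of all our estimates.

\begin{lemma}\label{lem:cross}
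For a worker $i$ of $M$ and each firm $j$, put
\[
s_j=Q_i(M-ij),\qquad t_j=R_j(M-i),\qquad t_j'=R_j(M-ij).
\]
These numbers do not depend on the data of the pair $(i,j)$, and $t_j\le t_j'\le R_j(M)$. If $i$ is ambiguous, then for some firm $j$
\begin{equation}\label{cross}
t_j<V_j(s_j)\le t_j' .
\end{equation}
\end{lemma}

\begin{proof}
The inequalities $t_j\le t_j'\le R_j(M)$ follow from Lemma \ref{lem:mono}(ii). Let $i$ be ambiguous, and let $c=(i,j,z)$ be her best contract among those in stable outcomes. Lemma \ref{lem:mono}(i) gives $u(c)\ge s_j$. Equality is impossible, since $s_j$ is $0$ or the value of a contract with another firm. Lemma \ref{lem:entry}(i) gives $v(c)>t_j$. Hence $V_j(s_j)>t_j$.

There is also a stable outcome $Y$ with $i\notin S_j(Y)$. It is stable in $M-ij$, so $q_i(Y)\le s_j$ and $r_j(Y)\le t_j'$. No contract between $i$ and $j$ blocks $Y$. Hence $V_j(s_j)\le t_j'$.
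\end{proof}

\section{The Main Results}
For a cohort worker of type $\tau$ and $s,t\ge0$, put
\[
H_{j\tau}(s,t)=\PP(V_j(s)>t\mid\tau).
\]
This is the probability that she has a contract with $j$ for which $u(c)>s$ and $v(c)>t$. Let $\Gamma=\{0,1/L,2/L,\dots\}$, and let $\hat s$ be the least element of $\Gamma$ with $\hat s\ge s$. For $s\in\Gamma$ define
\[
g_{j,s}(t)=\left\{\begin{array}{ll}
H_{j\tau}(s,t)&\mbox{in Model A, where there is one type},\\
T(s+D)\,T(t+D)&\mbox{in Model B}.
\end{array}\right.
\]
These functions are nonincreasing in $t$ and do not depend on the type. Constants in $O(\cdot)$ are absolute unless we say otherwise.

\begin{lemma}\label{lem:compare}
For every type $\tau$, firm $j$, $s\ge0$ and $0\le t\le t'$,
\begin{align}
H_{j\tau}(\hat s,t)&\ge g_{j,\hat s}(t),\label{low}\\
H_{j\tau}(s,t)-H_{j\tau}(s,t')&\le\Lambda\,\bigl(g_{j,\hat s}(t)-g_{j,\hat s}(t')\bigr).\label{up}
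\end{align}
\end{lemma}

\begin{proof}
The left side of \eqref{up} is the probability that $t<V_j(s)\le t'$.

In Model A, \eqref{low} is an identity. Condition on all data of the pair except $\varepsilon_{ij}$. Let $y(t)$ be the largest $\varphi_{ij}(z)$ over feasible $z$ with $f_{ji}(-z)>t$, or $-\infty$ if there is none. Then $t<V_j(s)\le t'$ means that $s-y(t)<\varepsilon_{ij}\le s-y(t')$. Replacing $s$ by $\hat s$ moves this interval to the right by at most $1/L$. So \eqref{up} follows from \eqref{shift}.

In Model B, if $\varepsilon_{ij}>\hat s+D$ and $\eta_{ij}>t+D$, then any feasible salary gives $u>\hat s$ and $v>t$. This proves \eqref{low}. For \eqref{up}, condition on $\varepsilon_{ij}$. The event requires a feasible salary with $f_{ij}(z)>s$, and hence $\varepsilon_{ij}>s-D$. Let $y\in[-D,D]$ be the largest $\psi_j(\tau,-z)$ over such salaries. The event is then $t-y<\eta_{ij}\le t'-y$. By \eqref{shift} its conditional probability is at most $e^{2LD}(T(t+D)-T(t'+D))$. Also by \eqref{shift}, $T(s-D)\le e^{1+2LD}T(\hat s+D)$. Multiplying gives \eqref{up}.
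\end{proof}

For $s\in\Gamma$ define
\[
\Psi_n(s)=\sum_{j\in F}g_{j,s}\bigl(R_j(M_n)\bigr).
\]
By \eqref{low}, this is a lower bound on the expected number of firms that could give the next worker more than $s$. By Lemma \ref{lem:mono}(ii) it is nonincreasing in $n$. It tends to $0$ as $s\to\infty$.

\begin{lemma}\label{lem:step}
Let $\kappa>0$, $B\in[0,\infty]$ and $\Gamma_B=\{\hat s\mid s\in\RR,\ 0\le s\le B\}$. For every $n\ge1$,
\[
\pi_n\le\beta(B)+2e^{-\kappa/2}+\Lambda\sum_{s\in\Gamma_B}
\EE\Bigl[\one\{\Psi_{n-1}(s)\le\kappa\}\,\bigl(\Psi_{n-1}(s)-\Psi_n(s)\bigr)\Bigr].
\]
\end{lemma}

\begin{proof}
Use the notation of Lemma \ref{lem:cross} with $M=M_n$ and $i=n$, so that $t_j=R_j(M_{n-1})$. If worker $n$ is ambiguous, some firm $j$ satisfies \eqref{cross}. We distinguish three cases.

\emph{Case 1: $s_j>B$.} Then worker $n$ has a contract worth more than $B$. This has probability $\beta(B)$.

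\emph{Case 2: $\Psi_{n-1}(\hat s_j)>\kappa$.} Let $s^*$ be the largest $s\in\Gamma$ with $\Psi_{n-1}(s)>\kappa$. It is determined by $M_{n-1}$, and $s_j\le s^*$. Let $J$ be the number of firms $h$ with $V_h(s^*)>t_h$. Lemma \ref{lem:entry}(i), applied to $M-ij$, shows that no $h\ne j$ is counted. So $J\le1$. Given $M_{n-1}$ and the type of worker $n$, however, $J$ is a sum of independent indicators. Its mean exceeds $\kappa$ by \eqref{low}. Hence the conditional probability of $J\le1$ is at most $2\,\EE\,2^{-J}\le2e^{-\kappa/2}$. This event does not refer to $j$, so it covers Case 2 for all firms at once.

\emph{Case 3: $s_j\le B$ and $\Psi_{n-1}(\hat s_j)\le\kappa$.} Fix $j$. Condition on $M_{n-1}$, on the type of worker $n$, and on her data with all firms other than $j$. This determines $s_j,t_j,t_j'$ and whether the two conditions of this case hold. By \eqref{up}, the conditional probability of \eqref{cross} is at most
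\[
\Lambda\bigl(g_{j,\hat s_j}(t_j)-g_{j,\hat s_j}(t_j')\bigr).
\]
We always have $t_j'\le R_j(M_n)$. So the probability that $j$ satisfies \eqref{cross} and falls under Case 3 is at most
\[
\Lambda\sum_{s\in\Gamma_B}\EE\Bigl[\one\{\Psi_{n-1}(s)\le\kappa\}
\bigl(g_{j,s}(R_j(M_{n-1}))-g_{j,s}(R_j(M_n))\bigr)\Bigr],
\]
where we have added only nonnegative terms. Summing over $j$ completes the proof.
\end{proof}

\begin{theorem}\label{thm:sum}
In Model A or Model B, for all integers $l\ge0$, $N\ge1$ and every finite $B\ge0$,
\[
\sum_{n=l+1}^{l+N}\pi_n\le2\Lambda(LB+2)\ln(2N)+1+N\beta(B).
\]
\end{theorem}

\begin{proof}
Take $\kappa=2\ln(2N)$ in Lemma \ref{lem:step}, so that $2e^{-\kappa/2}=1/N$. For each $s$ the sequence $\Psi_n(s)$ is nonnegative and nonincreasing. Its decrements from the first time that it is at most $\kappa$ therefore add up to at most $\kappa$. Finally, $|\Gamma_B|\le LB+2$.
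\end{proof}

The bound contains neither the quotas, nor the number of salary levels, nor any information about $W_0$.

\begin{theorem}\label{thm:poisson}
In Model A or Model B, let the size $\nu$ of the cohort be Poisson with mean $\lambda\ge2$, independently of everything else. If $\beta(B)\le1/\lambda$, then
\[
\EE\Phi_\nu=O\bigl(\Lambda(LB+1)\sqrt\lambda\,\ln\lambda\bigr).
\]
\end{theorem}

\begin{proof}
We have $\EE\Phi_\nu=\sum_n\PP(\nu=n)\,n\pi_n=\lambda\sum_{n\ge1}\PP(\nu=n-1)\pi_n$. Each value of $\nu$ has probability $O(\lambda^{-1/2})$. With $N=\lceil2\lambda\rceil$, Chebyshev's inequality gives $\PP(\nu\ge N)\le1/\lambda$. Apply Theorem \ref{thm:sum} to the terms with $n\le N$.
\end{proof}

\begin{corollary}\label{cor:poisson}
Let the total number of workers be Poisson with mean $\lambda\ge2$. The expected number of ambiguous workers satisfies the following bounds.
\begin{description}
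\item[(i)] In Model B with $W_0=\emptyset$ and standard shocks, it is
\[
O\bigl(e^{4D}(D+\ln(m\lambda))\sqrt\lambda\,\ln\lambda\bigr).
\]
\item[(ii)] If the shocks in (i) are instead standard normal, $D$ is fixed and $m\le\lambda^{O(1)}$, it is at most $\lambda^{1/2+o(1)}$.
\item[(iii)] Suppose that the workers form $G$ independent Poisson cohorts of Model A, each with mean at least $2$ and with $\beta(B)\le1/\lambda$, and that the market is almost surely strict. Then it is $O((LB+1)\sqrt{G\lambda}\,\ln\lambda)$.
\end{description}
\end{corollary}

\begin{proof}
(i) Take $B=D+\ln(m\lambda)$ in Theorem \ref{thm:poisson}.

(ii) Put $L=\sqrt{2\ln(m\lambda^2)}$. Replace $e^{-x^2/2}$ by $e^{L^2/2-Lx}$ for $x>L$, and normalize. The resulting shock is $L$-regular. Its probability of exceeding $L$, and its total variation distance from the normal law, are at most $1/(m\lambda^2)$. Coupling the $2m\nu$ shocks changes the expectation by at most $2\,\EE\nu^2/\lambda^2\le3$. Now use Theorem \ref{thm:poisson} with $B=D+L$.

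(iii) Apply Theorem \ref{thm:poisson} to each cohort, with the others conditioned on and placed in $W_0$. The square roots of the $G$ means add up to at most $\sqrt{G\lambda}$.
\end{proof}

We now remove the averaging over sizes. The idea is that unemployed workers can be taken out of a market without much changing its law. Let $U_n$ be the number of unemployed cohort workers in $M_n$. Call a worker $i>l$ \emph{idle for $M_l$} if she has no contract $c=(i,j,z)$ with $v(c)>R_j(M_l)$. Let $\omega_l$ be the conditional probability, given $M_l$, that a new cohort worker is idle for $M_l$.

\begin{lemma}\label{lem:idle}
Workers $l+1,\dots,l+d$ are all unemployed in $M_{l+d}$ if and only if they are all idle for $M_l$. In that case
\[
U_{l+d}=U_l+d,\qquad\Phi_{l+d}\le\Phi_l,\qquad\omega_{l+d}=\omega_l .
\]
\end{lemma}

\begin{proof}
Suppose that they are all unemployed. Then every stable outcome of $M_{l+d}$ is stable in each of $M_l,\dots,M_{l+d}$. This gives the statements on $U$ and $\Phi$, and shows that each of these workers is unemployed on arrival. By Lemma \ref{lem:entry}(i) and (ii), the numbers $R_j$ never change and each of the workers is idle. In particular $\omega_{l+d}=\omega_l$.

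Conversely, add the idle workers one at a time in any order. By the same lemma each is unemployed on arrival and leaves the $R_j$ unchanged. Any of them may come last, so all are unemployed in $M_{l+d}$.
\end{proof}

\begin{lemma}\label{lem:transfer}
Let $n\ge k\ge2$ be integers. Put $p=\lceil\ln k\rceil+1$ and $N=\lfloor\sqrt{k/p}\rfloor+1$. Then
\[
\frac1n\,\EE\bigl[\Phi_n\one\{U_n\ge k\}\bigr]\le e^3\Bigl(\frac1N\sum_{l=n-N+1}^{n}\pi_l+\frac1k\Bigr).
\]
\end{lemma}

\begin{proof}
For $l,d\ge0$ define a function of $M_l$ by
\[
\xi_{l,d}=\omega_l^{\,d}\binom{l+d}{d}\Big/\binom{U_l+d}{d}=\prod_{i=1}^d\frac{\omega_l\,(l+i)}{U_l+i}.
\]
Let $Z\ge0$ be a symmetric function of the cohort in $M_{l+d}$. Let $\mathcal U$ be the event that its last $d$ workers are unemployed. Counting the $d$-sets of unemployed cohort workers and using symmetry gives
\begin{equation}\label{sym}
\EE\bigl[Z\,\one\{U_{l+d}\ge d\}\bigr]=\binom{l+d}{d}\,\EE\Bigl[Z\Big/\binom{U_{l+d}}{d};\ \mathcal U\Bigr].
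\end{equation}
By Lemma \ref{lem:idle}, $\mathcal U$ has conditional probability $\omega_l^d$ given $M_l$. Taking $Z=1$ yields
\begin{equation}\label{mean}
\EE\,\xi_{l,d}\le1\qquad\mbox{for all }l,d\ge0 .
\end{equation}

Now let $0\le d\le N-1$ and $l=n-d$. Then $d^2\le k/p$ and $d\le k/2$. Taking $Z=\Phi_n\one\{U_n\ge k\}$ in \eqref{sym} and using Lemma \ref{lem:idle}, we obtain
\begin{equation}\label{tilt}
\EE\bigl[\Phi_n\one\{U_n\ge k\}\bigr]\le\EE\bigl[\Phi_l\,\xi_{l,d}\,\one\{U_l\ge k/2\}\bigr].
\end{equation}
Suppose that $U_l\ge k/2$, and put $x=\omega_l\,l/U_l$. Since $l\ge U_l$, each factor of $\xi_{l,d}$ is at most $x$. Each factor of $\xi_{l,pd}$ is at least $x/(1+pd/U_l)\ge xe^{-2pd/k}$. Therefore
\[
\xi_{l,d}^{\,p}\le x^{pd}\le e^{2p^2d^2/k}\,\xi_{l,pd}\le e^{2p}\,\xi_{l,pd}.
\]
By \eqref{mean} it follows that
\[
\EE\bigl[\xi_{l,d};\ \xi_{l,d}>e^3,\ U_l\ge k/2\bigr]\le e^{2p-3(p-1)}\le e^3/k .
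\]
Since $\Phi_l\le n$ and $\EE\Phi_l\le n\pi_l$, the right side of \eqref{tilt} is at most $e^3n(\pi_l+1/k)$. Average over $d$.
\end{proof}

\begin{theorem}\label{thm:surplus}
Let $n\ge k\ge2$ be integers.
\begin{description}
\item[(i)] In Model A or Model B, if $\beta(B)\le1/k$, then
\[
\frac1n\,\EE\bigl[\Phi_n\one\{U_n\ge k\}\bigr]=O\Bigl(\Lambda(LB+1)\frac{\ln^{3/2}k}{\sqrt k}\Bigr).
\]
\item[(ii)] In Model B with standard shocks, if $n\ge k+\sum_j\mu(j)$, then
\[
\pi_n=O\Bigl((1+D)\,e^{4D}\,\frac{\ln^{3/2}k}{\sqrt k}\Bigr).
\]
\end{description}
\end{theorem}

\begin{proof}
Take $N$ from Lemma \ref{lem:transfer}, and note that $\sqrt{k/p}\le N\le k$. Part (i) follows from that lemma and Theorem \ref{thm:sum}.

For (ii) we may assume $k\ge7$, so that $k\ge2N+1$. Put $l=n-N$. Then $U_n\ge k$ and $U_l\ge N+1$ always. By Lemma \ref{lem:transfer} it is enough to prove
\begin{equation}\label{goal}
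\sum_{i=l+1}^n\pi_i\le1+16\Lambda\ln(2N)\ln(2\Lambda).
\end{equation}

Write $\Psi_i=\Psi_i(0)$ and $\gamma_s=T(s+D)/T(D)$, so that $\Psi_i(s)=\gamma_s\Psi_i$. Here $L=1$, and the tail bounds give $\sum_{s\ge s_0}\gamma_s\le4\gamma_{s_0}$ for $s_0\in\Gamma$. With $\kappa=2\ln(2N)\ge1$, we get for every $y>0$
\[
\sum_{s\in\Gamma:\ \gamma_sy\le\kappa}\gamma_s\le4\min\{1,\kappa/y\}\le\frac{8\kappa}{1+y}.
\]
Lemma \ref{lem:step} with $B=\infty$ now gives
\[
\pi_i\le\frac1N+8\Lambda\kappa\,\EE\,\frac{\Psi_{i-1}-\Psi_i}{1+\Psi_{i-1}}
\le\frac1N+8\Lambda\kappa\,\EE\ln\frac{1+\Psi_{i-1}}{1+\Psi_i}.
\]
So \eqref{goal} will follow from
\begin{equation}\label{goal2}
\EE\ln\frac{1+\Psi_l}{1+\Psi_n}\le\ln(2\Lambda).
\end{equation}

We first compare $\omega_l$ and $\omega_n$. By \eqref{mean} with $d=1$ and Jensen's inequality,
\[
\EE\ln\omega_n\le\EE\ln\frac{U_n+1}{n+1}.
\]
By symmetry and Lemma \ref{lem:idle},
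\[
\EE\,\frac{U_l}{l\,\omega_l}=\EE\Bigl[\frac1{\omega_{l-1}};\ l\mbox{ is idle for }M_{l-1}\Bigr]\le1 .
\]
Hence $\omega_l>0$ almost surely, and $\EE\ln\omega_l\ge\EE\ln(U_l/l)$. Lemma \ref{lem:entry}(iii) gives $U_n+1\le U_l+N+1\le2U_l$. It follows that
\begin{equation}\label{omega}
\EE\ln(\omega_n/\omega_l)\le\ln2 .
\end{equation}

Next fix a type $\tau$, and put $x_j=H_{j\tau}(0,R_j(M_l))$ and $y_j=H_{j\tau}(0,R_j(M_n))$. Then $x_j\ge y_j$, so $1-x_j\le(1-y_j)e^{-(x_j-y_j)}$. By \eqref{low}, $\sum_jx_j\ge\Psi_l$. By \eqref{up} with $t'\to\infty$, $\sum_jy_j\le\Lambda\Psi_n$. The numbers $\omega_l$ and $\omega_n$ are the averages over $\tau$ of $\prod_j(1-x_j)$ and $\prod_j(1-y_j)$. Therefore $\omega_l\le\omega_n$ and
\[
\Psi_l\le\Lambda\Psi_n+\ln(\omega_n/\omega_l).
\]
This gives $1+\Psi_l\le\Lambda(1+\Psi_n)\,\omega_n/\omega_l$. Together with \eqref{omega}, it proves \eqref{goal2}.
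\end{proof}

\begin{corollary}\label{cor:oneone}
Consider Model B with $W_0=\emptyset$, standard shocks and unit quotas. Suppose that the firms also have independent, identically distributed types, and that the salary bounds and systematic parts depend on a firm only through its type. If the larger side has $n$ members and the smaller side has $n-k$, where $k\ge2$, then the expected number of members with several stable partners is $O((1+D)e^{4D}\,n\,k^{-1/2}\ln^{3/2}k)$.
\end{corollary}

\begin{proof}
With unit quotas the model is symmetric in the two sides. Condition on the types of the smaller side and apply Theorem \ref{thm:surplus}(ii) to the larger side. In a fixed stable outcome, Lemma \ref{lem:rural} for both sides shows that a member has several stable partners exactly when her partner does. So the two sides have equally many such members.
\end{proof}

The next theorem shows that exceptional sizes exist, and that each additional salary level can create one more of them. We use the following result of Knuth, Motwani and Pittel \cite{KMP}. In a marriage market with $M$ members on each side and independent, uniformly random complete lists, a given member has at least $(\frac12-\epsilon)\ln M$ stable partners with probability tending to $1$, for every fixed $\epsilon>0$.

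\begin{theorem}\label{thm:lower}
For integers $m_0\ge2$ and $1\le K\le m_0$ there is an instance of Model A with the following properties. It has $W_0=\emptyset$, unit quotas, linear valuations, at most $K$ salaries per pair and standard exponential shocks. For $B=4(2K+1)\ln m_0$ it has $\beta(B)\le2m_0^{-3}$. As $m_0\to\infty$,
\[
\EE\Phi_n\ge(1-o(1))\,m_0\qquad\mbox{for all }n\mbox{ with }m_0\le n<m_0+K,
\]
uniformly in $K$ and $n$.
\end{theorem}

\begin{proof}
Put $\Delta=4\ln m_0$, and let all $\varepsilon$ and $\eta$ be independent standard exponentials. There are $m_0$ \emph{main} firms $j$, with salaries $1,\dots,K$ and
\[
f_{ij}(z)=2\Delta z+\varepsilon_{ij},\qquad f_{ji}(-z)=2\Delta(K-z)+\eta_{ij}.
\]
There are also \emph{outside} firms $h=1,\dots,K-1$, with the single salary $0$ and
\[
f_{ih}(0)=\Delta\bigl(2(K-h)+1\bigr)+\varepsilon_{ih},\qquad f_{hi}(0)=\eta_{ih}.
\]
A shock exceeds $\Delta$ with probability $m_0^{-4}$. This gives the bound on $\beta(B)$.

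Let $n=m_0+d$ with $0\le d<K$. With probability at least $1-8m_0^{-2}$ all shocks are below $\Delta$. Let the outside firms $1,\dots,d$ hire, in this order, their favourite remaining workers. Match the other $m_0$ workers to the main firms at the common salary $z=K-d$, by any marriage that is stable for the preferences given by the shocks. We check that this outcome is stable when all shocks are below $\Delta$.

Every worker has a payoff above $2\Delta z$. So nobody wants an outside firm $h>d$, or a main firm at a salary below $z$. A worker who would gain by moving to an outside firm $h\le d$ was available when $h$ chose, so $h$ prefers its own worker. No main firm gains by hiring at a salary above $z$. At salary $z$, the outside workers do not want a main firm, and the other workers cannot block because the marriage is stable.

The set of $m_0$ workers was selected by the shocks of the outside firms alone. Their marriage market is therefore uniformly random. By the result of \cite{KMP}, each of them is ambiguous with probability $1-o(1)$.
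\end{proof}

In this instance $\pi_n$ adds up to at least $(\frac12-o(1))K$ over $K$ consecutive sizes, while Theorem \ref{thm:sum} gives $O(K\ln m_0\ln(2K))$.

\begin{corollary}\label{cor:threshold}
Consider Model A with $L=1$, a Poisson cohort of mean $\lambda\to\infty$, and $\beta(B)\le1/\lambda$. If $B=o(\sqrt\lambda/\ln\lambda)$, then $\EE\Phi_\nu=o(\lambda)$ in every instance. If $B/(\sqrt\lambda\ln\lambda)\to\infty$, there are instances with $\EE\Phi_\nu=(1-o(1))\lambda$.
\end{corollary}

\begin{proof}
The first claim follows from Theorem \ref{thm:poisson}. For the second, choose $K$ with $K/\sqrt\lambda\to\infty$, $K=o(\lambda)$ and $4(2K+1)\ln\lambda\le B$. Apply Theorem \ref{thm:lower} with $m_0=\lceil\lambda-K/2\rceil$. By Chebyshev's inequality, $m_0\le\nu<m_0+K$ with probability tending to $1$.
\end{proof}

Finally, we pass to continuous money. The definitions of contract, outcome and stability are unchanged, except that $z$ ranges over the real interval $[a_{ij},b_{ij}]$.

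\begin{theorem}\label{thm:real}
Consider Model B with $W_0=\emptyset$, real salaries, and systematic parts that are continuous in the salary. Then Theorems \ref{thm:sum}, \ref{thm:poisson} and \ref{thm:surplus}, Corollary \ref{cor:poisson}(i),(ii) and Corollary \ref{cor:oneone} remain true.
\end{theorem}

\begin{proof}
Let $M_n^{G}$ be the market in which each salary interval is replaced by $G+1$ equally spaced points. After relabelling these points by integers, it is an instance of Model B with the same $L$ and $D$ and no larger $\beta$. We claim that, almost surely, every stable job allocation of $M_n$ is a stable job allocation of $M_n^G$ for all large $G$.

Fix a job allocation $\sigma$. The claim is clear if $\sigma$ is empty, so assume that it is not. For $\delta\in\RR$, let $M(\delta)$ be the market obtained by adding $\delta$ to both shocks of every pair matched in $\sigma$. Suppose that some salaries make $\sigma$ stable in $M(\delta)$. The same salaries then work for every larger $\delta$, because payoffs and thresholds do not fall and the unmatched pairs are unchanged. Let $\delta^*\in[-\infty,\infty]$ be the infimum of these $\delta$.

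Adding $x$ to the shocks of the matched pairs lowers $\delta^*$ by $x$. So each line in this direction has at most one point with $\delta^*=0$. Given the types, the shocks have a joint density, and Fubini's theorem gives $\PP(\delta^*=0)=0$.

Hence, almost surely, if $\sigma$ is stable in $M_n$, it is stable in $M(-\delta)$ for some $\delta>0$ and some salaries. For large $G$ we can round these salaries to the grid while changing each valuation by less than $\delta$. In $M_n^G$ the matched pairs then have higher valuations than they had in $M(-\delta)$, so $\sigma$ is stable there. As there are finitely many job allocations, the claim follows.

Thus, for all large $G$, a member with several stable partners in $M_n$ has several in $M_n^G$, and the two markets have the same unemployed workers. All the stated bounds are independent of $G$, so they pass to the limit by Fatou's lemma.
\end{proof}

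\section{Open Problem}
\begin{itemize}
\item In Model B with standard shocks and fixed $D$, is a surplus of one worker enough for $\pi_n\to0$ in large one-to-one markets, as it is for uniform preferences \cite{AKL}? We need a surplus that tends to infinity.
\item In Model B the constant is exponential in $LD$. Some restriction on heterogeneity is needed, in view of \cite{RY}. It would be useful to know the right one when types have a fixed finite dimension and the shocks have bounded support.
\end{itemize}

\section{Concluding Remarks}
\begin{enumerate}
\item In the random models studied here, a Poisson number of workers or a growing surplus of workers makes the stable job allocation essentially unique, under the bounds on valuations stated in Theorems \ref{thm:poisson} and \ref{thm:surplus}. Any two procedures that return stable outcomes then place almost all workers at the same firms.
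\item The results concern employers and not salaries. A worker with one stable employer may still have many stable salaries.
\item The upper bounds do not depend on how many salary levels there are. What matters in Model A is the range of valuations compared with the shocks, and Corollary \ref{cor:threshold} locates the worst-case transition at $\sqrt\lambda$ up to logarithmic factors.
\end{enumerate}

\end{document}
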